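# WHAT ARE CALIBRATION OUTCOMES WORTH IN CONFORMAL FULL RANKING? A 4/3 LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal methods for full ranking calibrate on the relative order of held-out items, even when those items have measured outcomes. Discarding the measurements looks harmless, because ranks are invariant under increasing transformations. We show that it has a polynomial cost and determine the exponent. For large pools, we compare the smallest rank sets attainable at a given law by procedures that are valid under exchangeability alone. Up to logarithms and a small slack in coverage, $n$ measured outcomes are never worth more than $n^{4/3}$ sorted ones, and for some laws they are worth that many. At equal calibration size, sorting can enlarge the best valid sets by a factor $n^{1/6-o(1)}$. For rank intervals the polynomial gap disappears. Both conclusions follow from a characterization, for every law, of the finest rank resolution that measured outcomes can certify. It is given by the doubly stochastic scaling of a squared conditional covariance kernel.

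## 1 INTRODUCTION

A prediction set for an item's rank tells a decision maker how far a predicted ordering can be trusted. Calibrating such sets is difficult because an absolute rank depends on every outcome in the pool, including the unobserved ones. TCPR (Fermanian et al., 2025) encloses each latent calibration rank in an envelope. DCR (Liao et al., 2026; Anonymous, 2027) averages over a reference distribution for it. Both use only the order of the calibration items.

In the TCPR model, outcomes are unobservable. In the experiments of Anonymous (2027), they are numbers, such as measured solubilities. Their Appendix D.1 gives numerical labels to the regression models during training but reduces the calibration outcomes to their order. We ask what this reduction loses.

Invariance suggests that nothing is lost. However, a trained model also says where each outcome value should fall in the pool. Calibration can test this claim in aggregate, at a precision finer than its estimates of individual latent ranks. Sorting can destroy the statistic that this test needs.

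Our contributions are the following:

- We characterize the smallest valid rank sets obtainable from measured outcomes, for every law with a continuous outcome distribution (Theorem 4.1).
- We prove that the worst-case exchange rate between measured and sorted calibration items has exponent exactly $4/3$ (Theorems 4.2 and 4.3).
- We prove that order suffices for intervals, up to constant and logarithmic factors (Theorem 4.5). This covers the rank-adaptive (RA) and value-adaptive (VA) sets of TCPR and DCR.

## 2 RELATED WORK

**Conformal prediction for ranks.** TCPR has finite-sample coverage. Anonymous (2027) bounds the coverage error of DCR under a local score-mass condition. In a large pool, both methods start from a reference kernel whose normalized standard deviation at percentile $u$ is about $\sqrt{u(1-u)/n}$. Lee & Ren (2026) also study distribution-free inference for orders and ranks. We know of no earlier comparison between the optimal sets obtainable from outcome values and from their order.

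**Efficiency of ranks.** In regular transformation and Gaussian copula models, ranks lose no first-order information about the parameter (Bickel & Ritov, 1997; Hoff et al., 2014; see also Hoff & Basu, 2026). On the other hand, the most powerful distribution-free test against a fixed alternative can use the values (Lehmann & Stein, 1949). Our separation is of the second kind, with a polynomial gap.

**Techniques.** Checking a model before relying on it is the idea of testable learning (Rubinfeld & Vasilyan, 2023). Law-by-law optimality follows the viewpoint of Valiant & Valiant (2017). We use second-moment lower bounds (Ingster & Suslina, 2003) and cross-product tests of a mean (Chen & Qin, 2010). The envelope in Theorem 4.2 combines TCPR with the difference estimator of Rao et al. (1990), which also underlies prediction-powered inference (Angelopoulos et al., 2023).

## 3 CALIBRATING WITH AND WITHOUT OUTCOME VALUES

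A pool consists of $N$ pairs $(X_i,Y_i)$, with features in a standard Borel space and distinct real outcomes. Let $R_i\in[N]$ be the rank of $Y_i$. The first $n$ items are calibration items, and $I$ is a uniformly chosen test item. A procedure sees all features and returns possibly randomized sets $C_i\subseteq[N]$. A *value procedure* also sees $Y_1,\dots,Y_n$. An *order procedure* sees only their relative order.

**Definition 3.1** (Validity and optimal size). A procedure is valid at level $\alpha$ if $\Pr\{R_I\in C_I\}\ge1-\alpha$ for every exchangeable pool. Fix a law $P$ with continuous outcome CDF $F$. The size of a procedure is $\mathbb E|C_I|/N$ when the pool is iid from $P$. Write $V_n^{\rm val}(\alpha)$ and $V_n^{\rm ord}(\alpha)$ for the infimal sizes of valid value and order procedures. A superscript "int" restricts the sets to intervals.

Both kinds of procedure may depend on $P$, which plays the role of a model obtained from training. Coverage must hold even when this model is wrong. The comparison therefore isolates the worth of outcomes for calibration.

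**The resolution profile.** Put $U=F(Y)$, which is uniform under $P$. Define

$$p_x(u)=P(U\le u\mid X=x),\qquad e_u=\mathbb I\{U\le u\}-p_X(u),\qquad \Gamma(u,v)=\mathbb E_P[e_ue_v].\tag{1}$$

Write $\gamma(u)=\Gamma(u,u)\le u(1-u)$. Call a function $w$ on $[0,1]$ *$n$-admissible* if it is 1-Lipschitz, $w\ge1/n$, and

$$\iint\frac{\Gamma(u,v)^2}{w(u)^2w(v)^2}\,du\,dv\le n^2.\tag{2}$$

**Proposition 3.2** (Resolution profile). *There is a unique positive continuous $\rho$ on $[0,1]$ satisfying*

$$\rho(u)=\int_0^1\frac{\Gamma(u,v)^2+n^{-2}}{\rho(v)}\,dv.\tag{3}$$

*The profile $w_n=\sqrt{\rho/n}+1/n$ is $n$-admissible. For every $\delta>0$, outside a set of measure at most $24\delta^2$,*

$$w_n(u)\ge\delta^{1/3}\sqrt{\gamma(u)/n^{4/3}}.\tag{4}$$

Equation (3) says that dividing the kernel $\Gamma^2+n^{-2}$ by $\rho(u)\rho(v)$ makes it doubly stochastic.

**Sets of a given resolution.** Let $a(x,u)\in[0,1]$ be the probability of including percentile $u$ for an item with feature $x$. Define

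$$\mathcal B(\alpha;w)=\inf\Big\{\mathbb E_P\!\int_0^1a(X,u)\,du:\ \mathbb E_P\,a(X,U)\ge1-\alpha,\ \ |a(x,u)-a(x,v)|\le\frac{|u-v|}{w(u)}\ \ \forall x,u,v\Big\}.\tag{5}$$

Without the last constraint, this is the usual optimal set size for a known law (Sadinle et al., 2019). Algorithm 1 turns a feasible $a$ into a distribution-free procedure. Below, $\bar p(u)=N^{-1}\sum_{i\le N}p_{X_i}(u)$ is observable, and $U_i=F(Y_i)$ whether or not the model is correct.

---

**Algorithm 1** Calibration with outcome values

**Input:** Model $P$; admissible $w$; inclusion function $a$; level $\alpha$; tolerances $\varepsilon,\theta$.

1. Check that $\sup_u|\bar p(u)-u|\le\theta/n$.
2. Form the calibration residuals $u\mapsto\mathbb I\{U_i\le u\}-p_{X_i}(u)$ in $L^2(w^{-2}du)$. Apply the test of Lemma A.1 with $b=n$ and $t=\theta^2$.
3. Check that the calibration average of $a(X_i,U_i)$ is at least $1-\alpha-\varepsilon/4$.
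4. If all checks pass, include rank $j$ in $C_i$ with probability $a_j(X_i)=N\int_{(j-1)/N}^{j/N}a(X_i,u)\,du$. Otherwise return $[N]$.

---

## 4 STATISTICAL GUARANTEES AND THEIR LIMITS

Throughout, $n\ge2$, $0<\alpha<\alpha+\varepsilon<1$, and $N\ge K'n^3$. Unless stated otherwise, $K$ and $K'$ depend only on $\varepsilon$. They never depend on $P$, $n$, or $N$. Calibration sizes are rounded up.

### 4.1 THE OPTIMAL SIZE WITH MEASURED OUTCOMES

**Theorem 4.1** (Law-by-law characterization). *For every $P$:*

*(a) There is $c=c(\varepsilon)\in(0,1]$ such that $V_n^{\rm val}(\alpha)\ge\mathcal B(\alpha+\varepsilon;cw_n)$ and $V_n^{\rm val}(\alpha)\ge c/n$.*

*(b) For every $c\in(0,1]$ and every $n$-admissible $w$, including $w_n$,*

$$V_{Kn\log n}^{\rm val}(\alpha+\varepsilon)\le\mathcal B(\alpha;cw)+n^{-2},$$

*where $K,K'$ may also depend on $c$.*

Thus $w_n$ is both necessary and attainable. The term $n^{-2}$ is negligible by the second bound in (a).

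### 4.2 THE EXCHANGE RATE HAS EXPONENT 4/3

With $k$ sorted items, a feature-adjusted envelope locates a latent percentile to within about $\sqrt{\gamma(u)/k}+1/k$. By (4), this reaches $w_n$ once $k$ is about $n^{4/3}$.

**Theorem 4.2** (Upper bound). *For every $P$,*

$$V_{Kn^{4/3}\log n}^{\rm ord}(\alpha+\varepsilon)\le V_n^{\rm val}(\alpha)+n^{-2}.$$

**Theorem 4.3** (Lower bound). *Fix $\alpha,\alpha'\in(0,1)$. There are $c,K,K'>0$, depending only on these levels, with the following property. For all large $n$, all integers $k\in[n,n^{4/3}]$, and $K'n^3\le N\le\exp(n^{1/3})$, some law $P$ satisfies*

$$V_k^{\rm ord}(\alpha')\ \ge\ c\sqrt{\frac{n^{4/3}}{k\log n}}\ \,V_{Kn\log n}^{\rm val}(\alpha).$$

Hence $4/3$ cannot be lowered in Theorem 4.2, even if the order procedure is allowed any fixed miscoverage and any constant factor in size. Taking $k=\lceil Kn\log n\rceil$ gives a size ratio of order at least $n^{1/6}/\log n$ at equal calibration size.

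### 4.3 INTERVALS NEED ONLY THE ORDER

When short intervals cover, calibration items can serve as landmarks on the outcome scale. The aggregate test can then be run from comparisons alone.

**Proposition 4.4** (Anchored calibration). *Let $w$ be $n$-admissible. Suppose that a predictor $\hat u$ with values in $[0,1]$ and a number $d$ satisfy*

$$P\{|U-\hat u(X)|\le d,\ w(U)\le d\}\ge1-\alpha.\tag{6}$$

*Then $V_{Kn\log n}^{\rm ord,int}(\alpha+\varepsilon)\le Kd$.*

**Theorem 4.5** (No polynomial gap for intervals). *For every $P$,*

$$V_{Kn\log n}^{\rm ord,int}(\alpha+\varepsilon)\le K\,V_n^{\rm val,int}(\alpha).$$

**Practical interpretation.** RA and VA sets are intervals, so sorting costs them only the factors in Theorem 4.5, provided the order is used efficiently. The DCR framework also permits general potential scores, whose level sets can be disconnected. For such sets, sorting can have a polynomial cost.

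## 5 EXAMPLES

Divide $[0,1]$ into $J=\lceil n^{2/3}\rceil$ equal blocks, and suppose that $X$ reveals the block of $U$. Then $\Gamma$ vanishes between different blocks, and $|\Gamma|\le1/(4J)$ within a block. Therefore $\iint\Gamma^2\le J^{-3}\le n^{-2}$, and

$$w\equiv1/n\quad\text{is $n$-admissible.}\tag{7}$$

**Aggregate testing is finer than the kernel and the envelope.** Suppose that $X$ also reveals $U$ itself, except on an independent event of probability $\alpha/2$. Then $\gamma\asymp n^{-2/3}$ away from block endpoints. Proposition 4.4 applies with $d=1/n$. Ignoring logarithms, the normalized widths are as follows. The last is optimal by Theorem 4.1(a).

| Calibration device (all order-based) | Width |
|---|---|
| Reference kernel of TCPR and DCR | $n^{-1/2}$ |
| Feature-adjusted envelope | $n^{-5/6}$ |
| Anchored intervals | $n^{-1}$ |

**Sorting can hide a phase.** Let $B$ be uniform on $[J]$, let $T$ be an independent standard normal, and put

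$$Y=\frac{B-1+\Phi(T)}{J},\qquad X=(B,\ MT\bmod1).\tag{8}$$

The feature confines the outcome to a comb inside its block. Measured outcomes can certify this comb. A common shift of the $T$ values in a block preserves their order and only rotates their phases. For large $M$, an order procedure therefore cannot locate the teeth, and it must return a constant fraction of the block. Appendix A.6 uses this law to prove Theorem 4.3.

## 6 CONCLUSION

Outcome values can matter for calibrating ranks, despite the invariance of the target. In the worst case, $n$ of them are worth $n^{4/3}$ sorted items, up to logarithms. For intervals, anchors recover what the values provide.

**Limitations.** The results concern large pools, with $N\ge K'n^3$. They do not describe experiments with comparable calibration and test sizes. Our procedures always cover, but their size guarantees require a correct model. We do not address the cost of learning that model. Logarithms and constants are not optimized, and we report no experiments. For general sets, we determine the worst-case exchange exponent but do not characterize $V^{\rm ord}$ at every law.

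## A PROOFS

"With high probability" means with failure probability at most $\varepsilon n^{-2}/20$. We achieve this by first taking $K$ large and then taking $K'$ large.

### A.1 THE RESOLUTION PROFILE

*Proof of Proposition 3.2.* Since $\Gamma(u,v)=\mathbb E[e_u\mathbb I\{U\le v\}]$ and $|e_u|\le1$, the kernel $\Gamma$ is 1-Lipschitz in each argument.

We use the following theorem of Knopp & Sinkhorn (1968). For a positive continuous kernel $H$ on $[0,1]^2$, there are positive continuous $f,g$ making $f(u)H(u,v)g(v)$ doubly stochastic. They are unique up to $(f,g)\mapsto(tf,g/t)$. For the symmetric kernel $H=\Gamma^2+n^{-2}$, uniqueness lets us take $f=g=1/\rho$. This proves existence and uniqueness in (3).

Dividing (3) by $\rho(u)$ and integrating gives

$$\iint\frac{\Gamma(u,v)^2}{\rho(u)\rho(v)}\le1,\qquad\int\frac1\rho\le n.\tag{9}$$

The first bound gives (2), because $w_n^2\ge\rho/n$. Put

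$$\sigma(v)^2=\int\frac{\Gamma(u,v)^2}{n\rho(u)}\,du.$$

The second bound and Minkowski's inequality show that $\sigma$ is 1-Lipschitz. Moreover, $\rho/n-\sigma^2$ is a constant in $[0,n^{-2}]$. Hence $w_n$ is 1-Lipschitz, and

$$\sigma+1/n\le w_n\le3\max\{\sigma,1/n\}.\tag{10}$$

Let $E=\{\rho<\delta\gamma^{3/2}\}$. For $u\in E$, let $I_u\subset[0,1]$ be the open interval of length $\gamma(u)$ centered at $u$. For $v\in I_u$, we have $\Gamma(u,v)\ge\gamma(u)/2$ and $\gamma(v)\le2\gamma(u)$. By (3),

$$\delta\gamma(u)^{3/2}>\frac{\gamma(u)^2}{4}\cdot\frac{|E\cap I_u|}{\delta(2\gamma(u))^{3/2}},$$

so $|E\cap I_u|\le12\delta^2|I_u|$. Each compact subset of $E$ has a finite cover by such intervals with overlap at most two. Thus $|E|\le24\delta^2$.

Outside $E$, we have both $w_n\ge\delta^{1/2}\gamma^{3/4}n^{-1/2}$ and $w_n\ge1/n$. Their geometric mean with weights $2/3$ and $1/3$ is (4). □

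### A.2 TWO TOOLS FOR UPPER BOUNDS

**Checking fixed candidates.** Each of our procedures has candidate sets that depend only on an item's feature and external randomness. It returns them if a check passes and returns $[N]$ otherwise.

Condition on the unordered pool. Call it *bad* if the candidates' average coverage of its items is below $1-\alpha-\varepsilon$. If the pool is not bad, miscoverage is at most $\alpha+\varepsilon$, because item $I$ is uniform on the pool. If it is bad, miscoverage is at most the probability of passing.

Sampling $k$ items with or without replacement differs by at most $k^2/N$ in total variation. This is at most $\varepsilon/2$ for all calibration sizes used below. It therefore suffices to prove two properties.

- *Soundness:* on a bad pool sampled with replacement, the check passes with probability at most $\varepsilon/2$.
- *Completeness:* under $P$, the check fails with probability at most $n^{-2}$.

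The procedure is then valid at level $\alpha+\varepsilon$. Its size exceeds that of its candidates by at most $n^{-2}$.

**Lemma A.1** (Norm test). *Let $b\ge1$, $0<t\le4$, and $0<\delta<1/2$. Let $Z$ be a random vector in a separable Hilbert space, with $\|Z\|\le b$, $\mu=\mathbb EZ$, and $S=\mathbb E[Z\otimes Z]$. There is a test, depending only on $(b,t,\delta)$ and using $O((b/t)\log(1/\delta))$ independent copies, such that:*

- *if $\|\mu\|^2\le t$ and $\|S\|_{\rm HS}\le b$, it accepts with probability at least $1-\delta$;*
- *if $\|\mu\|^2\ge1000t$, it accepts with probability at most $\delta$, whatever $S$ is.*

*Proof.* Take two samples of size $k=\lceil16b/t\rceil$, so that $k\ge4b$ and $b/k\le t$. For $r=1,2$, put $T_r=k^{-2}\sum_{i,j}\langle Z_i,Z_j'\rangle^r$. Accept if $T_1\le10t$ and $T_2\le20b^2$.

Write $s=\|S\|_{\rm HS}$, so that $\mathbb ET_1=\|\mu\|^2$ and $\mathbb ET_2=s^2$. We have $\langle\mu,S\mu\rangle\le s\|\mu\|^2$ and $\langle Z,SZ\rangle\le b^2s$. The two-sample Hoeffding decomposition gives

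$$\operatorname{Var}T_1\le\frac{2s\|\mu\|^2}{k}+\frac{s^2}{k^2},\qquad\operatorname{Var}T_2\le\frac{2b^2s^3}{k}+\frac{b^4s^2}{k^2}.$$

In the first case of the lemma, Chebyshev's and Markov's inequalities bound the rejection probability by $3/81+1/20<0.1$.

In the second case, suppose first that $s\ge10b$. Then $\operatorname{Var}T_2\le0.051s^4$, while acceptance requires $T_2\le s^2/5$. If instead $s<10b$, then $\operatorname{Var}T_1\le0.021\|\mu\|^4$, while acceptance requires $T_1\le\|\mu\|^2/100$. Either way, acceptance has probability below $0.1$. A majority vote over $O(\log(1/\delta))$ repetitions finishes the proof. □

We always use this test with $\delta=\varepsilon n^{-2}/20$.

### A.3 ATTAINING THE PROFILE

*Proof of Theorem 4.1(b).* Run Algorithm 1 with any $a$ feasible for $\mathcal B(\alpha;cw)$. Put $\delta=c\varepsilon/4$, and choose $\theta$ so that $16(33\theta/\delta)^2=\varepsilon/4$.

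*Completeness.* The function $\bar p$ is monotone and has mean $u$ at $u$. Hoeffding's inequality on a grid of mesh $\theta/(2n)$ shows that step 1 passes with high probability. The residuals in step 2 have norm at most $n$ and mean zero. By (2), they satisfy $\|S\|_{\rm HS}\le n$, so Lemma A.1 applies. Hoeffding's inequality handles step 3.

*Soundness.* Fix a pool, and let $H$ be the empirical CDF of all its $U_i$. The residual mean is $H-\bar p$. The check fails with high probability unless step 1 holds, $\|H-\bar p\|^2<1000\theta^2$, and the pool average of $a(X_i,U_i)$ is at least $1-\alpha-\varepsilon/2$. We show that a pool with these three properties is not bad. The first two imply $\|H-\mathrm{id}\|\le33\theta$ in $L^2(w^{-2}du)$.

Let $x(t)$ and $q(t)$ be the feature and the $U$ value of the item with rank $\lceil Nt\rceil$. Suppose that $q(t)>u:=t+\delta w(t)$. Then $H(u)<t$, so

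$$|H(u)-u|\ge\delta w(t)\ge\delta w(u)/2.$$

By Markov's inequality, such $u$ have measure at most $4(33\theta/\delta)^2$. The map $t\mapsto u$ has slope at least $1/2$, so the corresponding $t$ have at most twice this measure. The case $q(t)<t-\delta w(t)$ is symmetric.

Thus $|q(t)-t|\le\delta w(t)$ outside a set of measure $\varepsilon/4$. By (5), the candidates' coverage of the pool is

$$\int_0^1a(x(t),t)\,dt\ge\int_0^1a(x(t),q(t))\,dt-\frac\delta c-\frac\varepsilon4\ge1-\alpha-\varepsilon.\qquad\square$$

### A.4 VALIDITY FORCES A BLUR

Write $\widetilde C=\{y\in(0,1]:\lceil Ny\rceil\in C_I\}$, so that $|\widetilde C|=|C_I|/N$. In an iid pool, $\widetilde C=\widetilde C(X_I,\mathcal O)$. Here $\mathcal O$ collects $I$, all other inputs, and the procedure's randomness. It is independent of $(X_I,Y_I)$. Let $\xi\sim\mathrm{Unif}(0,1)$ and $\zeta\sim\mathcal N(0,1)$ be independent of each other and of everything else.

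**Lemma A.2** (From ranks to percentiles). *Let a procedure with $n$ calibration items be valid at level $\alpha$. If the pool is iid from $Q$ with continuous outcome CDF $F_Q$, then for $0<\tau<1$,*

$$\Pr\{(1-\tau)F_Q(Y_I)+\tau\xi\in\widetilde C\}\ge1-\alpha-(n+1)\tau-\frac5{\tau\sqrt N}.$$

*Proof.* Mark each item independently with probability $\tau$, and draw one uniform variable $\xi'$. Given $\xi'$, independently move each marked outcome below the entire original pool with probability $\xi'$, and above it otherwise. Keep all features. The modified pool is exchangeable, so the procedure is valid for it.

Except with probability $(n+1)\tau$, neither $I$ nor a calibration item is marked, and $C_I$ is unchanged. Let $A$ count the unmarked items below $I$, and let $A'$ count the marked items other than $I$. Given the original pool and the marks, the number of these items moved down is uniform on $\{0,\dots,A'\}$. An unmarked $I$ therefore has new rank distributed as $\lceil A+(A'+1)\xi\rceil$.

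Binomial variances bound both $\mathbb E|A-N(1-\tau)F_Q(Y_I)|$ and $\mathbb E|A'+1-N\tau|$ by $\sqrt N/2+1$. The total variation distance between uniform laws on two intervals is at most the sum of the endpoint displacements divided by either length. Replacing $A+(A'+1)\xi$ by $N(1-\tau)F_Q(Y_I)+N\tau\xi$ thus costs at most $3(\sqrt N/2+1)/(N\tau)\le5/(\tau\sqrt N)$. □

**Lemma A.3** (Blur). *Let $0<\eta\le1/25$, $\tau=\eta/n$, and $N\ge25n^2/\eta^4$. Define*

$$\Xi(u)=(1-\tau)\{u+\eta\sigma(u)\zeta\}+\tau\xi.$$

*Under $P$, every value procedure with $n$ calibration items that is valid at level $\alpha$ satisfies*

$$\Pr\{\Xi(U_I)\in\widetilde C,\ |\zeta|\le\eta^{-1/2}\}\ge1-\alpha-5\sqrt\eta.$$

*Proof. Step 1: a random alternative.* For a Brownian motion $W$, put

$$G(y)=\eta\int_y^1\frac{dW(u)}{\sqrt{n\rho(u)}},\qquad g=G(U)-\mathbb E_P[G(U)\mid X]=\eta\int_0^1\frac{e_u\,dW(u)}{\sqrt{n\rho(u)}}.$$

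Then $g$ is a centered Gaussian element of $L^2(P)$, with trace-class covariance $A=\eta^2\int e_u\otimes e_u\,(n\rho(u))^{-1}du$. By (9), $\|A\|_{\rm HS}\le\eta^2/n$ and $\operatorname{Var}G(0)\le\eta^2$. Doob's inequality shows that $\Omega=\{\sup|G|\le\sqrt\eta\}$ has probability at least $1-\eta$.

On $\Omega$ we have $|g|\le2\sqrt\eta<1$. Hence $Q_g=(1+g)P$ is a probability law with the same feature marginal as $P$. Under $Q_g$, the CDF of $U$ is $u+\Delta(u)$, where $\Delta(u)=\langle g,e_u\rangle$. Unconditionally, $\Delta(u)\sim\mathcal N(0,\eta^2\sigma(u)^2)$.

Let $L_g=\prod_{i\le n}\{1+g(X_i,Y_i)\}$, and let $\Psi$ be the indicator of

$$(1-\tau)\{U_I+\Delta(U_I)\}+\tau\xi\in\widetilde C.$$

From now on, the pool is iid from $P$ and independent of $W$. The indicator $\Psi$ involves no test outcome other than $Y_I$. Lemma A.2 applied to $Q_g$ therefore gives, on $\Omega$,

$$\mathbb E[L_g\{1+g(X_I,Y_I)\}\Psi\mid W]\ge1-\alpha-3\eta.$$

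It follows that

$$\mathbb E[\mathbb I_\Omega L_g\Psi]\ge1-\alpha-4\eta-2\sqrt\eta.\tag{11}$$

*Step 2: the data reveal little about any one shift.* Fix $v$, and let $\Lambda_v$ be the conditional expectation of $\mathbb I_\Omega L_g$ given the calibration sample and $\Delta(v)$. Let $(g',\Omega')$ be a conditionally independent copy of $(g,\Omega)$ given $\Delta(v)$. Then

$$\mathbb E\Lambda_v^2=\mathbb E[\mathbb I_{\Omega\cap\Omega'}(1+\langle g,g'\rangle)^n]\le\mathbb Ee^{n\langle g,g'\rangle}.$$

Gaussian regression on $\Delta(v)$ shows that $g$ and $g'$ have cross-covariance $\psi\otimes\psi$ for some vector $\psi$ with $\psi\otimes\psi\preceq A$. The vectors $(g\pm g')/2$ are independent, with covariances $A_\pm=(A\pm\psi\otimes\psi)/2\preceq A$. The difference of their squared norms is $\langle g,g'\rangle$. Consequently,

$$\begin{aligned}\mathbb Ee^{n\langle g,g'\rangle}&=\det(1-2nA_+)^{-1/2}\det(1+2nA_-)^{-1/2}\\&\le\exp\{n\|\psi\|^2+3n^2\|A\|_{\rm HS}^2\}\le e^{\eta^2+3\eta^4}\le1+2\eta^2.\end{aligned}$$

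Here we used $-\log(1-x)\le x+x^2$ and $-\log(1+x)\le-x+x^2/2$ on $[0,1/2]$. Since $\mathbb E\Lambda_v\ge1-\eta$, we obtain $\mathbb E(\Lambda_v-1)^2\le4\eta$.

*Step 3: removing the likelihood ratio.* Given $(X_I,U_I)$, the indicator $\Psi$ depends on $W$ only through $\Delta(U_I)$. Thus $\mathbb I_\Omega L_g$ in (11) can be replaced by $\Lambda_{U_I}$, and then by $1$ at a cost of $2\sqrt\eta$. Replace $\Delta(U_I)$ by $\eta\sigma(U_I)\zeta$, which has the same conditional law. Restricting $\zeta$ costs at most $\eta$. The total loss is $5\eta+4\sqrt\eta\le5\sqrt\eta$. □

By (10), conditioning on either $\xi$ or $\zeta$ gives

$$\text{density of }\Xi(u)\le\frac3{\eta w_n(u)}.\tag{12}$$

Also by (10), $|\Xi(u)-u|\le w_n(u)$ whenever $|\zeta|\le\eta^{-1/2}$.

*Proof of Theorem 4.1(a).* Take a valid procedure of size $\ell$, and set $\eta=(\varepsilon/7)^2$. Lemma A.3 and (12) give $3n\ell/\eta\ge2\varepsilon/7$. This proves the second bound.

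For the first, define

$$a(x,u)=\Pr\{\Xi(u)\in\widetilde C(x,\mathcal O),\ |\zeta|\le\eta^{-1/2}\}.$$

Lemma A.3 gives $\mathbb E_Pa(X,U)\ge1-\alpha-5\sqrt\eta$. When $|\zeta|\le\eta^{-1/2}$, the slope of $\Xi$ lies between $\lambda=(1-\tau)(1-\sqrt\eta)$ and $2$. A change of variables yields $\mathbb E_P\int a(X,u)\,du\le\ell/\lambda$.

We bound $|a(x,u)-a(x,v)|$ in two ways. First condition on $\zeta$. We then compare two translates of a uniform law of width $\tau$, which gives $2n|u-v|/\eta$.

Next condition on $\xi$. We then compare two affine images of the truncated normal density, which is symmetric, unimodal, and bounded by $1$. At scale $s=\eta\sigma(u)$, translating by $|u-v|$ changes any probability by at most $|u-v|/s$. Changing the scale to $s'=\eta\sigma(v)$ changes it by at most $|s-s'|/\max(s,s')\le|u-v|/s$. This gives $2|u-v|/(\eta\sigma(u))$.

By (10), the smaller of the two bounds is at most $6|u-v|/(\eta w_n(u))$. Hence $\lambda a$ is feasible for $\mathcal B(\alpha+\varepsilon;\eta w_n/6)$, with objective at most $\ell$. □

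### A.5 REPLACING VALUES BY MORE SORTED ITEMS

*Proof of Theorem 4.2.* Put $\alpha_1=\alpha+\varepsilon/2$. Theorem 4.1(a) gives $\mathcal B(\alpha_1;cw_n)\le V_n^{\rm val}(\alpha)$. Take any $a$ feasible for this infimum, and use the candidates from step 4 of Algorithm 1. We construct an order-based check with $k=\lceil Kn^{4/3}\log n\rceil$ items.

Put $\kappa=(\log k)/k$. For a calibration item $i$ and a grid point $u\in\{0,1/k,\dots,1\}$, define

$$f_{i,u}(l)=\mathbb I\{Y_l\le Y_i\}-p_{X_l}(u).$$

Its pool mean is $R_i/N-\bar p(u)$. Let $m_{i,u}$ and $s_{i,u}^2$ be its calibration mean and second moment. Both require only the order and the features. Set

$$E_{i,u}=\{t\in[0,1]:|t-\bar p(u)-m_{i,u}|\le2K_0(s_{i,u}\sqrt\kappa+\kappa)\},\qquad\underline a_i=\max_u\inf_{t\in E_{i,u}}a(X_i,t),$$

where an empty infimum equals $1$. The check passes if the average of $\underline a_i$ is at least $1-\alpha_1-\varepsilon/4$.

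The absolute constant $K_0\ge1$ comes from the empirical Bernstein inequality (Maurer & Pontil, 2009). For $k$ iid variables in $[-1,1]$ with empirical second moment $s^2$, their mean is within $K_0(s\sqrt\kappa+\kappa)$ of its expectation, except with probability $k^{-5}$. We apply this conditionally on item $i$, enlarging $K_0$ to absorb that item's own term. A union bound then covers all $(i,u)$ with high probability.

*Soundness.* With high probability, every $E_{i,u}$ contains $[(R_i-1)/N,R_i/N]$. Then $\underline a_i\le a_{R_i}(X_i)$. On a bad pool, the latter has mean below $1-\alpha_1-\varepsilon/2$, and Hoeffding's inequality applies.

*Completeness.* Under $P$, the calibration items are iid and $f_{i,u}$ has population mean $U_i-u$. With high probability, the empirical Bernstein bounds hold about these means. By Hoeffding's and Bernstein's inequalities, the following also hold with high probability at all grid points:

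- $|\bar p(u)-u|\le\kappa$;
- the calibration average of $e_u^2$ is $O(\gamma(u)+\kappa)$;
- the fraction of calibration items with $U_l\in(u-1/k,u]$ is $O(\kappa)$.

For $u=\lceil kU_i\rceil/k$, these imply $s_{i,u}^2=O(\gamma(U_i)+\kappa)$. Hence $E_{i,u}$ lies within $h(U_i)$ of $U_i$, where $h=K_1(\sqrt{\gamma\kappa}+\kappa)$ and $K_1$ is absolute. By (5),

$$\underline a_i\ge a(X_i,U_i)-\min\Big\{1,\frac{h(U_i)}{cw_n(U_i)}\Big\}.\tag{13}$$

By (4) and $w_n\ge1/n$, the subtracted term has mean at most

$$24\delta^2+\frac{K_1}c\Big(\delta^{-1/3}\sqrt{\kappa n^{4/3}}+\kappa n\Big).$$

This is at most $\varepsilon/8$ if we first choose $\delta$ small and then $K$ large. Hoeffding's inequality for the right side of (13) shows that the check passes. Taking the infimum over $a$ completes the proof. □

### A.6 THE SEPARATION

*Proof of Theorem 4.3.* Use the law (8) with $M^2=2k\log n/J$. Here $U=Y$, and $M^2\ge n^{1/3}\log n$.

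*Value procedures.* Choose $z$ with $\Pr\{|T|\le z\}=1-\alpha/2$. For a feature $x$, let $D_x$ be the set of outcomes compatible with $x$ and with $|T|\le z$. It has at most $2zM+1$ points. The function $a(x,u)=[1-n\operatorname{dist}(u,D_x)]_+$ is feasible for $\mathcal B(\alpha/2;1/n)$. By (7) and Theorem 4.1(b),

$$V_{Kn\log n}^{\rm val}(\alpha)\le\frac{2zM+1}{n}+n^{-2}=O(M/n).\tag{14}$$

*Order procedures.* For $\phi\in[0,1)^J$, define $Q_\phi$ by replacing the feature in (8) with $(B,\ MT+\phi_B\bmod1)$. Thus $Q_0=P$. We claim that the law of $\mathcal O$ under $Q_\phi$ is within $o(1)$ of its law under $P$ in total variation, uniformly in $\phi$.

Condition on all block labels. With probability $1-o(1)$, each block $b$ has $\nu_b\le2k/J$ calibration items. Let $\bar T_b$ be the mean of their $T$ values, and condition also on the deviations $T_i-\bar T_b$. The labels and deviations determine the calibration order. The means remain independent, with $\bar T_b\sim\mathcal N(0,1/\nu_b)$.

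The remaining data are functions, not depending on $\phi$, of the independent angles

$$M\bar T_b+\phi_b\bmod1\quad(\nu_b>0),\qquad MT_i+\phi_{B_i}\bmod1\quad(i\ne I\text{ a test item}).$$

A normal variable of variance $s^2\ge1$, reduced modulo one, has Fourier coefficients of modulus $e^{-2\pi^2j^2s^2}$. It is therefore within $2e^{-2\pi^2s^2}$ of uniform in total variation. The angles above are jointly within

$$2Jn^{-2\pi^2}+2Ne^{-2\pi^2M^2}=o(1)$$

of independent uniforms. This proves the claim.

Take an order procedure with $k$ calibration items, valid at level $\alpha'$, and of size $\ell$ at $P$. Apply Lemma A.2 to $Q_\phi$ with $\tau=n^{-7/5}$. Both error terms vanish, since $k\le n^{4/3}$ and $N\ge K'n^3$. By the claim, we may give $\mathcal O$ its law under $P$ at a further cost of $o(1)$.

Now average over uniform $\phi$. The test item's phase becomes uniform and independent of its outcome. Replacing this uniform phase law by its law under $P$ costs $o(1)$. We obtain

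$$1-\alpha'-o(1)\le\Pr\{(1-\tau)U'+\tau\xi\in\widetilde C(X,\mathcal O)\},$$

where $(X,\mathcal O)$ has its law under $P$, and $U'$ is conditionally uniform on the block of $X$. The conditional density of $(1-\tau)U'+\tau\xi$ is at most $J/(1-\tau)$. Hence $\ell\ge(1-\alpha'-o(1))/J$.

Dividing by (14) gives a ratio of order at least $n/(JM)\asymp\sqrt{n^{4/3}/(k\log n)}$. □

### A.7 INTERVALS AND ANCHORS

*Proof of Proposition 4.4.* Condition (6) implies $d\ge1/n$. If $d\ge1$, return full sets. Otherwise enlarge $d$ by a factor of at most two so that $1/d$ is an integer. Put $\varepsilon'=\varepsilon/5$.

*Groups.* Partition $[0,1]$ into intervals $I_j$ of length $d$, with right endpoints $u_j$. An item belongs to group $j$ if $\hat u(X)\in I_j$. Let $\pi_j$ be the group's probability under $P$. Call an item *accurate* if it satisfies the event in (6).

Retain group $j$ if its accurate items have probability at least $\varepsilon'(d+\pi_j)$. The discarded groups contain accurate mass at most $2\varepsilon'$. In a retained group, accurate items satisfy $|U-u_j|\le2d$. The Lipschitz property then gives $w\le3d$ on $I_j$. From now on, $j$ ranges over retained groups.

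*Anchors.* The conditional CDF of $U$ in group $j$ increases by at least $\varepsilon'$ between $u_j-2d$ and $u_j+2d$. Let $t_j$ be the average of its values at these two points. Split the calibration sample in half. Let the anchor $A_j$ be the item at the empirical $t_j$-quantile of group $j$ in the first half. The check fails if any retained group has no such item.

Under $P$, there are at most $n$ retained groups, each with $\pi_j\ge\varepsilon'/n$. Chernoff's and Hoeffding's inequalities therefore give, with high probability,

$$|U_{A_j}-u_j|\le2d\quad\text{for all }j.\tag{15}$$

*The check.* We require three conditions, all of which use only features and order.

1. $|\bar p(u_j)-u_j|\le d$ for every $j$.
2. The test of Lemma A.1, with $b=16n$ and $t=4$, accepts the second-half vectors
$$Z_l=d^{-1/2}\big(\mathbb I\{Y_l\le Y_{A_j}\}-p_{X_l}(u_j)\big)_j.$$
3. At least a fraction $1-\alpha-3\varepsilon'$ of the second half is *near*. An item is near if its group is retained and at most a fraction $8d$ of the second half lies strictly between it and its group's anchor.

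Note that $\|Z_l\|\le1/d\le n$ always holds. The candidates are $\{r:|r/N-\hat u(X_i)|\le(D+19)d\}$, where $D^2=140000/\varepsilon'$. They have size $O(Dd)$, which also absorbs the additive $n^{-2}$.

*Completeness.* Hoeffding's inequality handles condition 1. Condition on a first half satisfying (15). Then $\|\mathbb EZ\|^2\le4$.

For $u\in I_i$ and $v\in I_j$, the second-moment matrix of $Z$ satisfies $|dS_{ij}-\Gamma(u,v)|\le6d$. Indeed, moving the two anchors to $u_i$ and $u_j$ costs $4d$, and the Lipschitz bound for $\Gamma$ costs $2d$. Using (2) and $w\le3d$ on the retained intervals,

$$\|S\|_{\rm HS}^2\le d^{-4}\sum_{i,j}\iint_{I_i\times I_j}(2\Gamma^2+72d^2)\le162n^2+72d^{-2}\le(16n)^2.$$

Thus condition 2 holds with high probability.

By Chernoff's inequality, with high probability each interval $[u_j-2d,u_j+2d]$ contains at most a fraction $8d$ of the second half. Every accurate item in a retained group is then near. Such items have probability at least $1-\alpha-2\varepsilon'$, so Hoeffding's inequality gives condition 3.

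*Soundness.* Fix a pool and the anchors. Let $\mathcal N$ consist of the pool items in retained groups that lie within $17dN$ ranks of their anchors. Each of the following holds with high probability.

- If condition 2 holds, then $\sum_j(R_{A_j}/N-\bar p(u_j))^2<4000d$.
- Every run of $\lceil16dN\rceil$ consecutive ranks adjacent to an anchor contains more than a fraction $8d$ of the second half. Hence all near items belong to $\mathcal N$.
- The sample and pool fractions of $\mathcal N$ differ by at most $\varepsilon'$.

Suppose these statements hold and the check passes. Then $\mathcal N$ has pool fraction at least $1-\alpha-4\varepsilon'$. At most $4000/(D^2d)$ anchors satisfy $|R_{A_j}/N-u_j|>(D+1)d$. Each accounts for at most $35dN$ members of $\mathcal N$, so together they account for a fraction at most $\varepsilon'$.

Every other member satisfies $|R_i/N-\hat u(X_i)|\le(D+19)d$. The candidates therefore cover at least a fraction $1-\alpha-\varepsilon$ of the pool, so the pool is not bad. □

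*Proof of Theorem 4.5.* Take a value procedure that returns intervals, is valid at level $\alpha$, and has size $\ell$. Theorem 4.1(a) gives $\ell>0$. Apply Lemma A.3 with $5\sqrt\eta=\varepsilon/4$, and choose $D$ with $(1+3/\eta)/D=\varepsilon/4$. Markov's inequality and (12) give

$$\Pr\{|\widetilde C|>D\ell\}\le\frac1D,\qquad\Pr\{\Xi(U_I)\in\widetilde C,\ w_n(U_I)>D\ell\}\le\frac3{\eta D}.$$

On the event in Lemma A.3, $|\Xi(U_I)-U_I|\le w_n(U_I)$. Hence, with probability at least $1-\alpha-\varepsilon/2$, we have $w_n(U_I)\le D\ell$ and $U_I$ lies within $2D\ell$ of the midpoint of $\widetilde C(X_I,\mathcal O)$.

Since $\mathcal O$ is independent of $(X_I,U_I)$, some fixed value of $\mathcal O$ attains at least this probability. Let $\hat u(x)$ be the corresponding midpoint, or $0$ when the interval is empty. Then (6) holds with $w=w_n$, $d=2D\ell$, and level $\alpha+\varepsilon/2$. Proposition 4.4 with slack $\varepsilon/2$ gives an order procedure of size at most $K\ell$. Taking the infimum over value procedures completes the proof. □
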